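# Worst-Case Disagreement and Number of Consensus Loops in Bayesian Consensus Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many consensus loops the Bayesian consensus filter (BCF) needs. The target may follow any hidden Markov model whose measurements carry at most $I$ nats per time step on average. No compactness, mixing of the dynamics, or bound on the likelihoods is assumed, and the sensor noises may be correlated. For a fixed network, $n$ loops per time step, and communication errors of relative size $\eta$, the worst-case expected $L_1$ disagreement, averaged over time, is within absolute constant factors of
$$\min\{1,\ d_2\sqrt{I+n\eta}+d_\infty I+n\eta\},$$
provided that $I\ge2$ or $d_\infty\le1/2$. Here $d_2$ and $d_\infty$ are the $\ell_2$ and uniform distances from stationarity of the $n$th power of the weight matrix. For $I\ge2$ and $\eta=0$, the number of loops needed for accuracy $\varepsilon\le1/2$ is therefore the uniform mixing time at level $\Theta(\varepsilon/I)$. This replaces the original convergence theorem for the BCF, which we show to be false. We also give a stopping rule that does not know $I$, keeps all agents within $\varepsilon$ of each other at every time instant, and tolerates relative errors below a level independent of the model. For $I\ge2$ and a fixed network, its average number of loops is worst-case optimal among stopping rules for the BCF, up to an additive term that depends only on the network.

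## I. Introduction

In distributed Bayesian filtering, a network of sensing agents tracks a moving target, and every agent maintains a full probability distribution of the target's state. The agents reach *$\varepsilon$-consensus* when these distributions lie within $L_1$ distance $\varepsilon$ of a common one. Such agreement is needed whenever the agents must act on the same picture of the target. Since communication costs time and energy, a basic design question is how many rounds of it are needed per measurement.

The Bayesian consensus filter (BCF) of Bandyopadhyay and Chung [1] alternates a local Bayes update with $n$ loops of the logarithmic opinion pool (LogOP). Their main result [1, Theorem 7] concerns a balanced network of $m$ agents. It states that the vector of $L_1$ disagreements has $\ell_2$ norm at most
$$\sigma^n\gamma_k+2n\varepsilon_{\rm comm}\sqrt m,\qquad \gamma_k\le 2\sqrt m, \tag{1}$$
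where $\sigma$ is the second largest singular value of the weight matrix and $\varepsilon_{\rm comm}$ bounds the $L_1$ error of a message. This would give one number of loops for all models. However, (1) is false. The loops act linearly on logarithms of density ratios [2], and their contraction does not pass to the normalized densities. Section V gives a counterexample with two agents and error-free links. A correct bound must depend on the model, and this paper identifies the dependence.

The other guarantees known to us restrict the model. Battistelli and Chisci [3] prove stability of the same scheme for linear systems. The dynamic consensus filter of [4] requires bounded ratios of successive likelihoods. For finite chains in Gaussian noise, the number of consensus steps in [5] grows with the time horizon. The results of [6] for continuous densities concern a static parameter and bounded log-likelihoods. The closest work is by Kayaalp et al. [7], extended in [8]. They bound the Kullback–Leibler (KL) divergence between the centralized filter and a LogOP filter, assuming a finite state space, bounded log-likelihoods, symmetric weights, and dynamics with Dobrushin coefficient below one. We need none of these assumptions. Our subject, as in [1], is agreement among the agents, and we do not claim closeness to the centralized posterior.

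Several of our tools have precedents. Relative entropy serves as a Lyapunov function for filters in [9], and our potential is the network average of the risk in [7]. The principle that a limited supply of information forces agreement appears, for fully Bayesian agents, in [10], [11]. Detecting convergence by an auxiliary network-wide maximum is due to [12].

### A. Paper Contributions and Organization

The first contribution, in Section III, concerns a single consensus stage. Theorem 2 shows that the exact contraction factor of the KL disagreement is the average separation distance of the weight matrix. It also gives an $L_1$ bound for arbitrary densities.

The second contribution, in Section IV-A, replaces (1). Theorem 5 bounds the disagreement of the BCF in terms of the information rate of the measurements. Theorem 6 shows that, on every fixed network, the resulting dependence on the weights, the information rate, and the communication error is exact up to absolute constants, provided that $I\ge2$ or $d_\infty\le1/2$. Corollary 7 gives the number of loops.

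The third contribution is the self-tuned BCF of Section IV-B. For every model of finite information rate, Theorem 8 establishes the following features:

- It reaches $\varepsilon$-consensus at every time instant with probability one. In general no fixed number of loops does so (Remark 2).
- The relative communication error that it tolerates does not depend on the model or on the number of loops executed.
- For rate at most $I$, with $I\ge2$, its average number of loops is at most $t_\infty(5\varepsilon/I)+O(t_0\log m)$. Here $t_\infty$ is the uniform mixing time and $t_0$ may be taken as $t_\infty(1/2)$. On a fixed network, every stopping rule needs $t_\infty(5\varepsilon/I)$ loops in the worst case.

Section V contains the examples behind the lower bounds.

### B. Notation

Subscripts $k$ and $\nu$ index time and consensus loops, and superscripts index the $m\ge2$ agents. We call any probability law on the state space $\mathcal X$ a pdf, and identify it with its density with respect to a measure dominating the laws at hand. Nothing below depends on the choice of that measure. We write $D$ for the KL divergence, $\|\cdot\|_1$ for the $L_1$ norm, and $\operatorname{osc}\xi=\sup\xi-\inf\xi$. We set $0^0=1$ and $0\cdot\infty=0$.

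We use three standard facts:

- Pinsker's inequality: $\|F-G\|_1\le\sqrt{2D(F\|G)}$.
- Data processing: $D(FK\|GK)\le D(F\|G)$ for every Markov kernel $K$.
- Hoeffding's lemma: $\ln\mathbb Ee^{\xi}-\mathbb E\xi\le(\operatorname{osc}\xi)^2/8$.

## II. Preliminaries

This section states four assumptions and defines the quantity to be bounded.

**Assumption 1.** The space $\mathcal X$ is standard Borel. The state $x_0$ has law $C_0$, and given the past, $x_k$ has law $K_k(x_{k-1},\cdot)$. Given $x_k$ and the past, the law of the measurement $z_k=(z_k^1,\dots,z_k^m)$ depends only on $k$ and $x_k$. Its $j$th marginal has a jointly measurable density $L_k^j(\cdot\,|x_k)$. □

The components of $z_k$ need not be conditionally independent. Hence the measurement exchange of [1] is covered, by letting $z_k^j$ be the array available to agent $j$.

Let $C_k$ be the conditional law of $x_k$ given $z_{1:k}$, let $C_k^-=C_{k-1}K_k$, and put
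$$I_k=\mathbb E\,D(C_k\|C_k^-).$$
By the chain rule, $\sum_{k\le T}I_k$ is the mutual information between $x_{0:T}$ and $z_{1:T}$. The *information rate* is $\limsup_T\frac1T\sum_{k\le T}I_k$.

**Assumption 2.** Every $I_k$ is finite, and the initial pdfs $F_0^j$ of the agents satisfy $D(C_0\|F_0^j)<\infty$. □

For a finite state space, the rate is at most $\ln|\mathcal X|$ whatever the sensors are. For a time-invariant linear Gaussian model with nonsingular measurement noise, it is finite whenever the Kalman covariance is bounded, even if the dynamics are unstable.

### A. Problem Statement

At time $k$ the network is described by a row stochastic matrix $P_k$. The entry $P_k[j,\ell]$ is positive only if $\ell=j$ or agent $j$ receives from agent $\ell$. The BCF computes
$$F_k^{j,-}=F_{k-1}^jK_k,\qquad F_{k,0}^j\propto L_k^j(z_k^j|\cdot)\,F_k^{j,-}, \tag{2}$$
$$F_{k,\nu}^j\propto\prod_\ell\big(\hat F_{k,\nu-1}^{j\ell}\big)^{P_k[j,\ell]},\qquad \nu=1,2,\dots, \tag{3}$$
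and outputs $F_k^j=F_{k,n}^j$. Here $\hat F^{j\ell}_{k,\nu}$ is the copy of $F^\ell_{k,\nu}$ used by agent $j$, including the case $\ell=j$.

**Assumption 3.** Each copy is a pdf of the form $\hat F^{j\ell}_{k,\nu}=e^{\xi}F^\ell_{k,\nu}$ with $\operatorname{osc}\xi\le\eta$. The function $\xi$ may depend on $j,\ell,k,\nu$ and, measurably, on $z_{1:k}$. □

Relative errors of this kind are also used in [4]. Remark 3 shows why the $L_1$ errors of [1] cannot take their place.

### B. Mixing of the Communication Network

Let $\pi$ be a positive probability vector, and let $Q$ be row stochastic with $\pi^TQ=\pi^T$. Put $u_{ji}=Q[j,i]/\pi_i-1$ and $s_j=\max_i(-u_{ji})\in[0,1]$. Define
$$d_2(Q)=\max_j\Big(\sum_i\pi_iu_{ji}^2\Big)^{1/2},\qquad d_\infty(Q)=\max_{j,i}|u_{ji}|,\qquad s(Q)=\sum_j\pi_js_j .$$
The number $s_j$ is the separation distance of row $j$ from $\pi$ [13]. Both $d_2$ and $s$ are at most $d_\infty$. We write $d_2(n),d_\infty(n),s(n)$ for the suprema over $k$ of these quantities at $Q=P_k^n$.

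**Assumption 4.** There is a positive probability vector $\pi$ with $\pi^TP_k=\pi^T$ for all $k$, and there is an integer $t_0\ge1$ with $d_\infty(t_0)\le1/2$. □

This holds for every fixed primitive matrix, balanced or not. It also holds for doubly stochastic matrices whose second singular values are at most some $\sigma<1$, since then $d_\infty(n)\le m\sigma^n$.

The *uniform mixing time* is $t_\infty(a)=\min\{n\ge1:d_\infty(n)\le a\}$ (cf. [14]). If $u^{(n)}$ corresponds to $P_k^n$, then
$$u^{(n+r)}_{ji}=\sum_\ell P_k^r[j,\ell]\,u^{(n)}_{\ell i}=\sum_\ell\pi_\ell\,u^{(r)}_{j\ell}u^{(n)}_{\ell i}. \tag{4}$$
Hence $\max_j|u_{ji}^{(n)}|$ is nonincreasing in $n$ for each $i$, and $d_\infty(n+r)\le d_\infty(n)d_\infty(r)$.

As in [1], the *consensual pdf* and the *disagreement* of agent $j$ are
$$F_k^\star\propto\prod_i(F_{k,0}^i)^{\pi_i},\qquad \theta_k^j=\|F_k^j-F_k^\star\|_1 .$$

## III. Combining Probability Distributions

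In this section we study one consensus stage and drop the time index. Let $F^1,\dots,F^m$ be pdfs, and suppose that some pdf is absolutely continuous with respect to all of them. For a probability vector $w$, put
$$\Lambda(w)=-\ln\int\prod_i(F^i)^{w_i},\qquad F_w=e^{\Lambda(w)}\prod_i(F^i)^{w_i}.$$
The integral is a weighted form of Matusita's affinity [15]. We write $F^\star=F_\pi$ and call $V=\Lambda(\pi)$ the *KL disagreement* of the family.

### A. Consensus using the LogOP

The first lemma is known (cf. [1, Theorem 6], [3]).

**Lemma 1.** *The function $\Lambda$ is finite, nonnegative, and concave. For every pdf $\rho$,*
$$\sum_iw_iD(\rho\|F^i)=D(\rho\|F_w)+\Lambda(w). \tag{5}$$
*In particular, $V=\min_\rho\sum_i\pi_iD(\rho\|F^i)$, and the minimum is attained at $F^\star$.*

*Proof.* The densities are simultaneously positive on a set of positive measure, so $\Lambda$ is finite. Hölder's inequality gives nonnegativity and concavity. For (5), integrate $\sum_iw_i\ln(\rho/F^i)=\ln(\rho/F_w)+\Lambda(w)$ against $\rho$. This is legitimate because the negative parts of the logarithms are integrable. ∎

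Without errors, $n$ loops turn $F^j$ into $G^j=F_{Q_j}$, where $Q_j$ is row $j$ of $Q=P^n$ [2].

**Theorem 2** *(Contraction of the LogOP).* *Let $Q$ be row stochastic with $\pi^TQ=\pi^T$, and let $G^j=F_{Q_j}$.*

*(i) The family $(G^j)$ has consensual pdf $F^\star$, and its KL disagreement is*
$$V'=V-\sum_j\pi_j\Lambda(Q_j)\le s(Q)\,V. \tag{6}$$
*No factor smaller than $s(Q)$ is valid for all families.*

*(ii) For every $j$,*
$$\|G^j-F^\star\|_1\le3d_2(Q)\sqrt V+4d_\infty(Q)\,V. \tag{7}$$

*Proof.* (i) Since $\pi^TQ=\pi^T$, we have
$$\prod_j(G^j)^{\pi_j}=e^{\sum_j\pi_j\Lambda(Q_j)}\prod_i(F^i)^{\pi_i}.$$
This gives the consensual pdf and the equality in (6). By the definition of $s_j$, we can write $Q_j=(1-s_j)\pi+s_jw$ for a probability vector $w$. Concavity and nonnegativity of $\Lambda$ give
$$\Lambda(Q_j)\ge(1-s_j)V, \tag{8}$$
and (6) follows.

For sharpness, take $\mathcal X=\{1,\dots,m\}$ and $F^i(x)\propto\exp(-M\,1\{x=i\}/\pi_i)$. The normalizing constants lie in $[1,m]$, so $\Lambda(w)=M\min_i(w_i/\pi_i)+O(\ln m)$. Thus $V'/V\to s(Q)$ as $M\to\infty$.

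(ii) Let $\mathbb E_\star$ denote expectation under $F^\star$. Put $f_i=\ln(F^i/F^\star)$ and $D_i=D(F^\star\|F^i)=-\mathbb E_\star f_i$. Then $\sum_i\pi_if_i=-V$ almost surely under $F^\star$, and $\sum_i\pi_iD_i=V$. As in [16], Pinsker's inequality gives
$$\mathbb E_\star|f_i|=D_i+2\mathbb E_\star(f_i)_+\le D_i+2\mathbb E_\star(e^{f_i}-1)_+\le D_i+\sqrt{2D_i}.$$
On the set $\{F^\star>0\}$,
$$\ln(G^j/F^\star)=\Lambda(Q_j)-V+\sum_i\pi_iu_{ji}f_i .$$
Using $1-e^{-t}\le t$, then (8), and then the Cauchy–Schwarz inequality, we obtain
$$\begin{aligned}\tfrac12\|G^j-F^\star\|_1&=\mathbb E_\star(1-G^j/F^\star)_+\\&\le s_jV+\sum_i\pi_i|u_{ji}|\big(D_i+\sqrt{2D_i}\big)\\&\le2d_\infty(Q)V+d_2(Q)\sqrt{2V}.\qquad∎\end{aligned}$$

### B. Communicating Probability Distributions with Errors

**Lemma 3** *(Effect of errors).* *Under Assumptions 3 and 4, let $F_\nu^j$ and $G_\nu^j$ be the results of $\nu$ loops started from $(F^i)$, with and without errors respectively.*

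*(i) We have $\|F_\nu^j-G_\nu^j\|_1\le\nu\eta/2$, and $D(\rho\|F_\nu^j)\le D(\rho\|G_\nu^j)+\nu\eta$ for every $\rho$. The consensual pdf of $(F^j_\nu)$ is within $\nu\eta/2$ of $F^\star$.*

*(ii) For all $j$ and $\ell$,*
$$\|F_\nu^j-F_\nu^\ell\|_1\le12\,d_\infty(\nu)(1+V+\nu\eta)+3t_0\eta. \tag{9}$$

*Proof.* Suppose that $F$ and $\hat F=e^\xi F$ are pdfs with $\operatorname{osc}\xi\le c$. Then $|\xi|\le c$, and Hoeffding's lemma gives $D(F\|\hat F)\le c^2/8$. Hence
$$D(\rho\|\hat F)\le D(\rho\|F)+c,\qquad\|\hat F-F\|_1\le c/2. \tag{10}$$

Let $\xi_r^i$ be the average, with weights $P[i,\cdot]$, of the error functions entering loop $r$ at agent $i$. Then $\operatorname{osc}\xi_r^i\le\eta$. By induction on $\nu$,
$$F_\nu^j\propto e^{\Xi^j}G_\nu^j,\qquad \Xi^j=\sum_{t=0}^{\nu-1}\sum_iP^t[j,i]\,\xi^i_{\nu-t}.$$
Put $\bar\Xi=\sum_j\pi_j\Xi^j=\sum_t\sum_i\pi_i\xi^i_{\nu-t}$. The consensual pdf of $(F_\nu^j)$ is proportional to $e^{\bar\Xi}F^\star$. Both $\Xi^j$ and $\bar\Xi$ have oscillation at most $\nu\eta$, so (10) proves (i).

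The sum $\sum_i|P^t[j,i]-\pi_i|$ is always at most $2$. For $t\ge t_0$ it is at most $d_\infty(t)\le2^{-\lfloor t/t_0\rfloor}$. Summing over $t$ gives $\operatorname{osc}(\Xi^j-\bar\Xi)\le3t_0\eta$. By (10), $F_\nu^j$ is therefore within $3t_0\eta/2$ of $\tilde G^j\propto e^{\bar\Xi}G_\nu^j$.

The pdfs $\tilde G^j$ result from $\nu$ error-free loops started from $\tilde F^i\propto e^{\bar\Xi}F^i$. By Lemma 1 and (10), the KL disagreement of $(\tilde F^i)$ satisfies
$$\tilde V\le\sum_i\pi_iD(F^\star\|\tilde F^i)\le V+\nu\eta.$$
By (7), each $\tilde G^j$ is within $6d_\infty(\nu)(1+\tilde V)$ of one common pdf. The triangle inequality gives (9). ∎

## IV. Main Results: Bayesian Consensus Filtering

Let $V_k$ be the KL disagreement of the local posteriors $(F_{k,0}^j)$. To apply Section III we must control $V_k$, although the dynamics need not forget anything and the likelihoods may be unbounded. We use the potential
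$$\Phi_k=\sum_j\pi_j\,\mathbb E\,D(C_k\|F_k^j).$$
It need not remain bounded. What matters is that measurements raise it by at most $I_k$, while the loops lower it in proportion to $V_k$.

**Lemma 4** *(Information budget).* *Under Assumptions 1–4, suppose that $\Phi_{k-1}<\infty$. Then (2) and (3) are almost surely well defined at time $k$, and $\mathbb EV_k\le\Phi_{k-1}+I_k$. If $F_k^j=F^j_{k,n_k}$, where $n_k$ is any finite measurable function of $z_{1:k}$, then*
$$\Phi_k+\mathbb E\big[(1-s(n_k))V_k\big]\le\Phi_{k-1}+I_k+\eta\,\mathbb En_k. \tag{11}$$

*Proof.* Data processing gives $D(C_k^-\|F_k^{j,-})\le D(C_{k-1}\|F_{k-1}^j)$. Hence $C_k\ll C_k^-\ll F_k^{j,-}$ almost surely.

Let $b^j(z)=\int L_k^j(z|x)F_k^{j,-}(dx)$. This is a probability density in $z$, and it is determined by $z_{1:k-1}$. Almost surely $0<L_k^j(z_k^j|x_k)<\infty$, so $L_k^j(z_k^j|\cdot)$ is positive $C_k$-almost everywhere. It follows that $0<b^j(z_k^j)<\infty$ and $C_k\ll F_{k,0}^j$ almost surely. Thus the update and all the loops are well defined.

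Given $x_k$ and $z_{1:k-1}$, the measurement $z_k^j$ has density $L_k^j(\cdot|x_k)$. Therefore $\mathbb E[b^j(z_k^j)/L_k^j(z_k^j|x_k)]\le1$, and Jensen's inequality gives
$$\mathbb E\ln\frac{b^j(z_k^j)}{L_k^j(z_k^j|x_k)}\le0. \tag{12}$$
Now write
$$\ln\frac{dC_k}{dF_{k,0}^j}(x_k)=\ln\frac{dC_k}{dC_k^-}(x_k)+\ln\frac{dC_k^-}{dF_k^{j,-}}(x_k)+\ln\frac{b^j(z_k^j)}{L_k^j(z_k^j|x_k)} .$$
The first two terms on the right have finite means $I_k$ and $\mathbb ED(C_k^-\|F_k^{j,-})$. Averaging over $j$ and using (12), we get
$$\sum_j\pi_j\,\mathbb E\,D(C_k\|F_{k,0}^j)\le\Phi_{k-1}+I_k. \tag{13}$$
By Lemma 1, this also bounds $\mathbb EV_k$.

Finally, let $Q=P_k^{n_k}$. Lemma 3(i), (5), and (8) give, almost surely,
$$D(C_k\|F_k^j)\le\sum_iQ[j,i]\,D(C_k\|F_{k,0}^i)-(1-s_j)V_k+n_k\eta .$$
Average with weights $\pi_j$, use $\pi^TQ=\pi^T$, take expectations, and apply (13). ∎

### A. BCF with a Fixed Number of Loops

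In this subsection $n\ge1$ is fixed, and $d_2,d_\infty,s$ stand for $d_2(n),d_\infty(n),s(n)$.

**Theorem 5** *(Disagreement of the BCF).* *Under Assumptions 1–4, suppose that $s<1$, and define*
$$U(R)=3d_2\sqrt{\frac{R+n\eta}{1-s}}+4d_\infty\frac{R+n\eta}{1-s}+\frac{n\eta}2 .$$

*(i) For every $T$, with $R_T=(\Phi_0+\sum_{k\le T}I_k)/T$,*
$$\frac1T\sum_{k=1}^T\mathbb E\max_j\theta_k^j\le U(R_T).$$

*(ii) If also $\sum_j\pi_jD\big(L_k^j(\cdot|x)\,\|\,L_k^j(\cdot|x')\big)\le B$ for all $k,x,x'$, then*
$$\limsup_{k\to\infty}\mathbb E\max_j\theta_k^j\le U(B).$$

*Proof.* By (7) and Lemma 3(i),
$$\max_j\theta_k^j\le3d_2\sqrt{V_k}+4d_\infty V_k+n\eta/2. \tag{14}$$
By induction, (11) holds for all $k$. Summing it and using $\Phi_T\ge0$ gives
$$\frac1T\sum_{k\le T}\mathbb EV_k\le\frac{R_T+n\eta}{1-s}.$$
Part (i) follows from (14) and Jensen's inequality.

For (ii), let $k\ge2$ and $\rho=F_{k-1}^\star K_k$. Data processing, Lemma 3(i), and Theorem 2(i) give
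$$\sum_j\pi_jD(\rho\|F_k^{j,-})\le\sum_j\pi_jD(F_{k-1}^\star\|F_{k-1}^j)\le sV_{k-1}+n\eta .$$
Moreover,
$$D(\rho\|F_{k,0}^j)=D(\rho\|F_k^{j,-})+\ln\frac{b^j(z_k^j)}{L_k^j(z_k^j|x_k)}+\int\ln\frac{L_k^j(z_k^j|x_k)}{L_k^j(z_k^j|x)}\,\rho(dx).$$
The middle term has nonpositive mean by (12). Since $\rho$ is determined by $z_{1:k-1}$, the $\pi$-average of the last term has mean at most $B$. Lemma 1 now gives $\mathbb EV_k\le s\,\mathbb EV_{k-1}+n\eta+B$. Hence $\limsup_k\mathbb EV_k\le(B+n\eta)/(1-s)$, and (14) completes the proof. ∎

Part (ii) applies, for example, to bounded measurement functions in Gaussian noise of fixed nonsingular covariance, with arbitrary target dynamics.

**Definition 1** *(Worst-case disagreement).* For a fixed network $P_k=P$ satisfying Assumption 4, let $\mathcal E(n,I,\eta)$ be the supremum of
$$\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E\max_j\theta_k^j$$
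over all models, initial pdfs, and errors that satisfy Assumptions 1–3 and have information rate at most $I$. □

**Theorem 6** *(Exact order of the disagreement).* *For every fixed network satisfying Assumption 4, if $I\ge2$ or $d_\infty\le1/2$, then*
$$\frac{\Psi}{140}\le\mathcal E(n,I,\eta)\le8\Psi,\qquad \Psi=\min\big\{1,\ d_2\sqrt{I+n\eta}+d_\infty I+n\eta\big\}.$$

*Proof.* We always have $\mathcal E\le2$. If $d_\infty>1/2$ and $I\ge2$, then $\Psi=1$ and the upper bound holds. If $d_\infty\le1/2$, then $s\le1/2$, and Theorem 5(i) gives
$$\mathcal E\le3\sqrt2\,d_2\sqrt{I+n\eta}+8d_\infty I+\tfrac92n\eta. \tag{15}$$
This proves the upper bound.

For the lower bound, Examples 1–3 of Section V show that
$$\min\{1,d_\infty I\}\le8\mathcal E,\qquad \min\{1,n\eta\}\le3\mathcal E,$$
$$\min\{1,d_2\sqrt I\}\le64\mathcal E\ \text{ if } I\le1,\qquad \min\{1,d_2\sqrt{n\eta}\}\le64\mathcal E\ \text{ if } n\eta\le1 .$$
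If $I>1$, the third minimum is at most the first. If $n\eta>1$, the fourth is at most the second. Since $\Psi$ is at most the sum of the four minima, $\Psi\le139\,\mathcal E$. ∎

**Corollary 7** *(Number of loops).* *For a fixed network satisfying Assumption 4, let $I\ge2$ and $0<\varepsilon\le1/2$. The least $n$ with $\mathcal E(n,I,0)\le\varepsilon$, denoted $n^\star$, satisfies*
$$t_\infty(5\varepsilon/I)\le n^\star\le t_\infty\big(\varepsilon/(11I)\big)\le t_\infty(5\varepsilon/I)+6t_0 .$$

*Proof.* By (15) and Example 1,
$$\tanh(d_\infty I/4)\le\mathcal E(n,I,0)\le11d_\infty I.$$
The right inequality is trivial when $d_\infty>1/2$. Since $\tanh(5\varepsilon/4)>\varepsilon$ on $(0,1/2]$, the two bounds on $n^\star$ follow. The last inequality follows from (4) and $2^6\ge55$. ∎

For a symmetric matrix with second singular value $\sigma\in(0,1)$, we have $\sigma^n\le d_\infty(n)\le m\sigma^n$. Hence
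$$\frac{\ln(I/5\varepsilon)}{\ln(1/\sigma)}\le n^\star\le\left\lceil\frac{\ln(11mI/\varepsilon)}{\ln(1/\sigma)}\right\rceil .$$
In particular, the worst-case number of loops grows like $\ln\ln|\mathcal X|$ over finite state spaces, because Example 1 uses only $\lfloor e^I\rfloor$ states.

### B. Self-Tuned Bayesian Consensus Filtering

We now let the agents decide when to stop. For this purpose they use only $m$, $t_0$, and $\varepsilon$, and they append one error-free bit to each message. Since $P_k^{t_0}$ has positive entries, a bit can be flooded through the network in $t_0$ loops.

> **Algorithm 1: Self-tuned BCF** (agent $j$, time $k$)
>
> 1. Compute $F_{k,0}^j$ using (2), and start the loops (3).
> 2. For $\nu=t_0,2t_0,3t_0,\dots$:
>    - Store $F^j_{k,\nu}$.
>    - During loop $\nu+1$, raise a flag if $\|F_{k,\nu}^j-\hat F_{k,\nu}^{j\ell}\|_1>\varepsilon/(2m)$ for some $\ell\ne j$ with $P_k[j,\ell]>0$.
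>    - During loops $\nu+2,\dots,\nu+t_0+1$, forward any flag raised or received for this $\nu$.
>    - If there was no flag for this $\nu$, stop, set $n_k=\nu$, and output $F_k^j=F_{k,\nu}^j$.

All agents stop together, after $n_k+t_0+1$ loops.

**Theorem 8** *(Self-tuned BCF).* *Under Assumptions 1–4, let the information rate be at most $I$, where $2\le I<\infty$. Let $0<\varepsilon\le1/2$ and $\eta\le\varepsilon/(14mt_0)$.*

*(i) With probability one, Algorithm 1 stops at every time $k$, and $\|F_k^j-F_k^\ell\|_1\le\varepsilon$ for all $j,\ell$. Moreover, $\theta_k^j\le\varepsilon+n_k\eta/2$.*

*(ii) The average number of loops satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E[n_k+t_0+1]\le t_\infty(5\varepsilon/I)+(28+2\log_2m)\,t_0 .$$

*(iii) For every fixed network and $\eta=0$, there is a model of rate at most $I$ with the following property. Any rule that stops the BCF after a common number $n_k\ge1$ of loops, with all pairwise distances at most $\varepsilon$, has $n_k\ge t_\infty(5\varepsilon/I)$ for every $k$.*

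*Proof.* We first bound $n_k$, assuming that $\Phi_{k-1}<\infty$. By (9) and (10), the distances tested at index $\nu$ are at most
$$12d_\infty(\nu)(1+V_k+\nu\eta)+\tfrac72t_0\eta.$$
The last term is at most $\varepsilon/(4m)$. So no flag is raised if
$$12d_\infty(\nu)(1+V_k+\nu\eta)\le\varepsilon/(4m). \tag{16}$$

Let $q=\lceil t_\infty(5\varepsilon/I)/t_0\rceil$. By (4), $q\le\lceil\log_2(I/\varepsilon)\rceil\le I/\varepsilon$, and hence $qt_0\eta\le I/28$. For $\nu=(q+r)t_0$ with an integer $r\ge0$, we have $d_\infty(\nu)\le2^{-r}\,5\varepsilon/I$ and
$$1+V_k+\nu\eta\le1+V_k+I+r\le I(2+r)(1+V_k/I)\le3I\,2^{r/2}(1+V_k/I).$$
Thus (16) holds once $2^{r/2}\ge720m(1+V_k/I)$, and so
$$n_k\le t_0\Big(q+1+2\log_2\big[720m(1+V_k/I)\big]\Big). \tag{17}$$
Lemma 4 gives $\mathbb EV_k<\infty$. Therefore $\mathbb En_k<\infty$, and (11) gives $\Phi_k<\infty$. By induction, (17) holds almost surely for all $k$.

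(i) When the algorithm stops, the outputs of neighboring agents are within $\varepsilon/(2m)+\eta/2\le\varepsilon/m$ of each other. Ignore the directions of the links, choose a spanning tree, and orient it away from agent $j$. Then, pointwise,
$$F_k^j-\min_iF_k^i\le\sum_{(a,b)\text{ in the tree}}(F_k^a-F_k^b)_+ .$$
Each of the $m-1$ terms has integral at most $\varepsilon/(2m)$. So $\min_iF_k^i$ has mass at least $1-\varepsilon/2$, and any two pdfs lying above it are within $\varepsilon$ of each other. The outputs lie above it, and so does their consensual pdf, because $\Lambda\ge0$. By Lemma 3(i), that pdf is within $n_k\eta/2$ of $F_k^\star$.

(ii) Take $T$ so large that $R_T\le2I$. Put
$$\bar n=\frac1T\sum_{k\le T}\mathbb En_k,\qquad Y=1+\frac1{TI}\sum_{k\le T}\mathbb EV_k.$$
Since $n_k\ge t_0$, we have $s(n_k)\le1/2$. Summing (11) gives $Y\le5+2\eta\bar n/I$. By (17) and Jensen's inequality,
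$$\bar n\le t_0\big(q+1+2\log_2(720mY)\big). \tag{18}$$
Using $\eta t_0\le1/(28m)$ and $m\ge2$, we obtain
$$\eta\bar n\le\frac I{28}+\frac{1+2\log_2(720m)}{28m}+\frac{\log_2Y}{28}\le I+\frac Y{28}.$$
Hence $Y\le7+Y/14$, so $Y\le8$. Substitute this into (18), and use $qt_0\le t_\infty(5\varepsilon/I)+t_0-1$ and $2\log_25760\le25$. This proves (ii).

(iii) We may assume that $n_0=t_\infty(5\varepsilon/I)-1\ge1$. Choose $i$ with $\max_j|u_{ji}^{(n_0)}|>5\varepsilon/I$. By (4), the same inequality holds with any $n\le n_0$ in place of $n_0$. In Example 1 with this sensor $i$ and $N=\lfloor e^I\rfloor-1$, stopping at such an $n$ leaves two agents at distance greater than $\tanh(5\varepsilon/4)>\varepsilon$. ∎

## V. Worst-Case Examples

In this section the network is fixed, $u$ corresponds to $P^n$, and all initial pdfs are uniform. We use $\tanh t\ge\frac34\min\{1,t\}$ for $t\ge0$. The state spaces are finite, as [1] permits. Replacing each state by an interval gives equivalent examples with densities on a compact set.

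**Example 1** *(One informative sensor).* The state is redrawn uniformly from $N+1$ points at every step, so all predicted pdfs are uniform and $I_k\le\ln(N+1)$. Sensor $i$ reports one of these points, with
$$L^i(z|x)\propto N^{1\{z=x\}/\pi_i}.$$
The other sensors are uninformative, and the links are error-free.

A pool with weights $w$ gives the reported point mass $1/(1+N^{1-w_i/\pi_i})$ and is uniform elsewhere. This mass is $1/2$ for $F_k^\star$, and it is $1/(1+N^{-u_{ji}})$ for agent $j$. Hence, for every measurement,
$$\theta_k^j=\tanh\big(\tfrac12|u_{ji}|\ln N\big). \tag{19}$$
Since $\sum_j\pi_ju_{ji}=0$, the point $1/2$ lies between the smallest and largest of the agents' masses. So the largest pairwise distance is at least $\max_j\theta_k^j$.

Choose $i$ with $\max_j|u_{ji}|=d_\infty$. If $I\ge2$, take $N=\lfloor e^I\rfloor-1$. The rate is at most $I$, and $N^2\ge N+2>e^I$. Thus $\mathcal E\ge\tanh(d_\infty I/4)$.

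If $I<2$ and $d_\infty\le1/2$, take $N=2$ and make sensor $i$ informative only on a set of times of density $I/2$. The rate is at most $I$, and $\mathcal E\ge\frac I2\tanh(\frac12d_\infty\ln2)$.

In both cases $\mathcal E\ge\frac18\min\{1,d_\infty I\}$. □

In the next two examples $\mathcal X=\{-1,1\}$, and we describe a pdf proportional to $e^{xy}$ by its parameter $y$. The LogOP averages parameters, and the $L_1$ distance between two pdfs is $|\tanh y-\tanh y'|$. Shifting the parameter by $h$ is an error of oscillation $2|h|$.

**Example 2** *(Weak sensors with common noise).* Suppose that $d_2>0$, and let row $j$ attain $d_2$. For $0<a\le1$, put $c_i=\sqrt a\,u_{ji}/d_2$. Then $\sum_i\pi_ic_i=0$ and $\sum_i\pi_ic_i^2=a$. Let
$$z_k^i=c_ix_k+w_k,$$
where the $w_k$ are independent standard normal variables shared by all sensors. The update adds $c_i^2x_k+c_iw_k$ to the parameter of agent $i$. It therefore adds $ax_k$ to the $\pi$-average of the parameters. Let $\bar y_k$ be this average after the update, which is the parameter of $F_k^\star$. We keep $|\bar y_k|\le1$ in one of two ways.

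(a) If $0<I\le1$, let $N=\lceil1/I\rceil$ and $a=1/N\ge I/2$. Redraw the state uniformly every $N$ steps, hold it fixed in between, and use error-free links. The rate is at most $(\ln2)/N\le I$. Each redraw resets all parameters to zero, so $|\bar y_k|\le Na=1$.

(b) If $0<n\eta\le1$, let $a=n\eta/2$ and keep the state constant, so that the rate is zero. Since $\sum_i\pi_ic_iz_k^i=ax_k$, the errors may depend on $x_k$. Shift every copy in every loop by $-ax_k/n$. The average parameter returns to zero after each stage, so $|\bar y_k|=a$.

In both cases the output parameter $y_k^j$ satisfies
$$y_k^j-\bar y_k=A_k+w_k\sum_i\pi_iu_{ji}c_i=A_k+d_2\sqrt a\,w_k,$$
where $A_k$ is independent of $w_k$. A standard normal variable gives probability at most $1/2$ to any interval of length $4/3$. So $|y_k^j-\bar y_k|\ge\frac23d_2\sqrt a$ with probability at least $1/2$. The slope of $\tanh$ exceeds $1/15$ on $[-2,2]$, and hence
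$$\mathbb E\theta_k^j\ge\tfrac1{45}\min\{1,d_2\sqrt a\}.$$
Since $45\sqrt2\le64$, this gives the third and fourth estimates in the proof of Theorem 6. □

**Example 3** *(Common drift).* The state is constant and all sensors are uninformative. Put $\beta=\min\{1,n\eta/2\}$. Shift every copy in every loop by $\beta/n$ at odd times and by $-\beta/n$ at even times. The common parameter alternates between $0$ and $\beta$, so $\theta_k^j=\tanh\beta\ge\frac38\min\{1,n\eta\}$. □

Only Example 2 uses correlated noise. It is not needed when $I\ge2$, since then $d_2\sqrt{n\eta}\le d_\infty I$ for $n\eta\le1$. In that range, Theorem 6 and Corollary 7 therefore remain true for conditionally independent sensors.

**Remark 1** *(Failure of (1)).* Take $m=2$, and let $P$ have diagonal entries $3/4$ and off-diagonal entries $1/4$. Then $\sigma=1/2$ and $|u_{ji}|=2^{-n}$. For $n=4$ and $N=2^{16}$, (19) gives $\theta_k^j=1/3$ for both agents. The network is balanced and all pdfs are positive. Yet (1) is at most $2\sqrt2/16<0.18$ when $\varepsilon_{\rm comm}=0$, and it remains below $1/3$ for small positive $\varepsilon_{\rm comm}$. □

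**Remark 2** *(Time averaging is necessary for fixed $n$).* Use consecutive blocks of lengths $r+1$, for $r=1,2,\dots$. In block $r$, draw the state uniformly from $2^r$ points and hold it fixed. During the first $r$ steps, two sensors report individually uniform bits whose sum modulo two is the next bit of the state. The agents' pdfs stay uniform, while $C_k$ becomes a point mass. At the last step, use the sensor of Example 1 with $N=2^r-1$.

Then $I_k\le\ln2$ for every $k$. By (19), however, $\limsup_k\max_j\theta_k^j=1$ whenever $d_\infty>0$. □

**Remark 3** *(Errors in $L_1$).* In Example 1, take $N=2$ and let every entry of $P$ equal $1/m$. The posterior of agent $i$ has mass at most $2^{1-m}$ outside the reported point. Replacing its message by the point mass there is an $L_1$ error of at most $2^{2-m}$, and it makes $\theta_k^j=1$ for every $j$. Positive pdfs sufficiently near the point mass have almost the same effect. So an exponentially small $L_1$ error can move all agents far from $F_k^\star$, even with three states and a complete graph. □

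## VI. Conclusion

We bounded the disagreement of the BCF for general hidden Markov models in terms of the information rate and the mixing of the network. When $I\ge2$ or $d_\infty\le1/2$, the worst-case time-averaged disagreement on every fixed network is determined up to absolute constants, including the effect of relative communication errors. The self-tuned BCF achieves $\varepsilon$-consensus at every time instant without knowing the information rate. For $I\ge2$ and a fixed network, its average number of loops is worst-case optimal up to an additive term depending only on the network.

The exact order remains open when $I<2$ and $d_\infty>1/2$. Our lower bounds concern the BCF and its stopping rules, and they do not apply to other protocols, such as flooding the raw measurements.

## References

[1] S. Bandyopadhyay and S.-J. Chung, "Distributed estimation using Bayesian consensus filtering," arXiv:1403.3117, 2014. Theorem numbers refer to this version.

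[2] G. L. Gilardoni and M. K. Clayton, "On reaching a consensus using DeGroot's iterative pooling," *Ann. Statist.*, vol. 21, pp. 391–401, 1993.

[3] G. Battistelli and L. Chisci, "Kullback–Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability," *Automatica*, vol. 50, pp. 707–718, 2014.

[4] S. Bandyopadhyay and S.-J. Chung, "Distributed Bayesian filtering using logarithmic opinion pool for dynamic sensor networks," *Automatica*, vol. 97, pp. 7–17, 2018.

[5] D. S. Kalogerias and A. P. Petropulu, "Uniform ε-stability of distributed nonlinear filtering over DNAs: Gaussian-finite HMMs," arXiv:1602.04912, 2016.

[6] P. Paritosh, N. Atanasov, and S. Martínez, "Distributed Bayesian estimation in sensor networks: Consensus on marginal densities," arXiv:2312.01227, 2023.

[7] M. Kayaalp, V. Bordignon, S. Vlaski, V. Matta, and A. H. Sayed, "Distributed Bayesian learning of dynamic states," arXiv:2212.02565, 2022.

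[8] M. Kayaalp, F. Ghadieh, and A. H. Sayed, "Policy evaluation in decentralized POMDPs with belief sharing," arXiv:2302.04151, 2023.

[9] J. M. C. Clark, D. L. Ocone, and C. Coumarbatch, "Relative entropy and error bounds for filtering of Markov processes," *Math. Control Signals Systems*, vol. 12, pp. 346–360, 1999.

[10] S. Aaronson, "The complexity of agreement," in *Proc. 37th ACM Symp. Theory of Computing*, 2005.

[11] Y. Kong and G. Schoenebeck, "False consensus, information theory, and prediction markets," arXiv:2206.02993, 2022.

[12] V. Yadav and M. V. Salapaka, "Distributed protocol for determining when averaging consensus is reached," in *Proc. 45th Allerton Conf.*, 2007.

[13] D. Aldous and P. Diaconis, "Strong uniform times and finite random walks," *Adv. Appl. Math.*, vol. 8, pp. 69–97, 1987.

[14] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, 2017.

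[15] K. Matusita, "On the notion of affinity of several distributions and some of its applications," *Ann. Inst. Statist. Math.*, vol. 19, pp. 181–192, 1967.

[16] A. R. Barron, "Entropy and the central limit theorem," *Ann. Probab.*, vol. 14, pp. 336–342, 1986.
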